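\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}

\newtheorem{prop}{Proposition}
\newtheorem{corol}{Corollary}
\newtheorem{rmk}{Remark}
\newtheorem{lm}{Lemma}
\newtheorem{assumption}{Assumption}

\DeclareMathOperator{\V}{Var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\Sh}{Sh}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Leb}{Leb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Xn}{\widehat{X}^{\{n\}}}
\newcommand{\Tn}{\widehat{\theta}^{\{n\}}}
\newcommand{\bU}{\bar{U}}

\title{Gaussian linear approximation of the Shapley effects:\\ exact domain of validity and sharp error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
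\maketitle

\begin{abstract}
Broto, Bachoc, Depecker and Martinez showed that the Shapley effects of a smooth function of an empirical mean converge to those of a Gaussian linear model, when the summands have a bounded density and enough moments. We determine the limit for every distribution with a finite, invertible covariance matrix. It is given by a projection on a space of additive functions, it can be far from the Gaussian value, and it yields a necessary and sufficient condition for the approximation to be valid. Then, we find the size of the error for a class that contains all distributions with a density and all integer-valued distributions. With four moments, the error is an explicit vector divided by $n$, up to $o(1/n)$. With $s\in[2,4)$ moments, it is $o((n\log n)^{1-s/2})$, and this cannot be improved. Finally, we prove that the approximation is valid for smooth M-estimators, an extension that these authors left open.
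\end{abstract}

\section{Introduction}

Global sensitivity analysis measures how much of the variability of an output $f(X_1,\dots,X_p)$ is due to each random input. For independent inputs, this is done with the Sobol indices \cite{Sob93}. For dependent inputs, one can use the Shapley effects \cite{Owe14,OP17}, which split the output variance into $p$ non-negative shares. They involve $2^p$ conditional expectations, and their general-purpose estimators \cite{SNS16,BBD20} are expensive. However, they have a closed form when the inputs are Gaussian and $f$ is linear \cite{OP17}.

Broto, Bachoc, Depecker and Martinez \cite{BBDM20} proposed to use this closed form as an approximation. For Gaussian inputs with a covariance matrix of order $1/n$, their Proposition 1 bounds the error by $O(1/n)$. Their Proposition 5 treats the empirical mean of $n$ independent copies of a vector $U$. It states that the error tends to $0$ if $f$ is $\mathcal C^3$ near $\E(U)$ with a non-zero gradient, $|f(x)|\le C(1+\|x\|^k)$, $\E\|U\|^{4k}<\infty$, and $U$ has a bounded density. No rate is given, and the case of M-estimators is left open.

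\bigskip
This article strengthens the latter proposition in three ways.

First, we remove the density assumption, halve the number of moments, and only ask $f$ to be differentiable at one point. The Shapley effects still converge, and we identify their limit (Proposition \ref{prop_limit}). This limit is not always the Gaussian one, even when $U$ is a function of the roll of a die. We characterize the distributions for which it is (Corollary \ref{corol_iff}).

Second, for continuous, integer-valued or mixed inputs, we compute the term of order $1/n$ of the error (Proposition \ref{prop_expansion}). When $U$ has fewer than four moments, we give the optimal rate, including its logarithmic factor (Proposition \ref{prop_heavy}).

Third, we prove convergence for smooth M-estimators (Proposition \ref{prop_M}).

\bigskip
The main object in the proofs is the conditional expectation of one sum given another. Classical results \cite{Hol79,Zab80,Jan01} study it for a prescribed value of the conditioning sum, under lattice or density assumptions, whereas we need its $L^2$ norm. Dembo, Kagan and Shepp \cite{DKS01} bounded this norm by means of the Hoeffding decomposition. Johnson \cite{Joh20} refined their argument to get a rate $O(1/n)$ in dimension one, under a spectral gap condition that forces all moments to be finite. He also noted that equality in their bound is an additive functional equation. Our proof of Proposition \ref{prop_limit} starts from the same decomposition.

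The closest rates that we know of come from the entropic central limit theorem of Bobkov, Chistyakov and G\"otze \cite{BCG13}, where the scale $(n\log n)^{1-s/2}$ already appears. They imply upper bounds in our problem when the entropy is finite (see Remark \ref{rmk_entropy}). We do not use entropy or Edgeworth expansions. We split off a regular component of the distribution, as in \cite{Pro52,BC16}, and we choose this component to share many moments with a Gaussian distribution. For M-estimators, Wasserstein bounds such as those of \cite{BF21} do not control conditional expectations. We go through convergence in total variation, which was known for particular estimators \cite{Boo85}, and we obtain it by averaging over perturbations of the sample, an idea taken from the superstructure method of \cite{DLS98}.

Section \ref{sec_shapley} fixes the notation. Section \ref{sec_limit} gives the limit for an arbitrary distribution, Section \ref{sec_rate} the rates, and Section \ref{sec_M} the result on M-estimators. Section \ref{sec_conclu} concludes. The proofs are in the appendices.

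\section{The Shapley effects}\label{sec_shapley}

For $u\subset[1:p]$, we write $x_u=(x_i)_{i\in u}$, and $\Sigma_{u,u}$ for the corresponding block of a matrix $\Sigma$. The Euclidean norm is $\|\cdot\|$ and the $L^2$ norm of a random variable is $\|\cdot\|_2$. The Shapley value of a family of real numbers $v=(v_u)_{u\subset[1:p]}$ is the vector $\Sh(v)$ with coordinates
\[
\Sh_i(v)=\frac1p\sum_{u\subset[1:p]\setminus\{i\}}\binom{p-1}{|u|}^{-1}\big(v_{u\cup\{i\}}-v_u\big).
\]
The Shapley effects of an input vector $X$ and a model $f$ are
\begin{equation}\label{eq_def}
\eta(X,f)=\frac{\Sh(V(X,f))}{V_{[1:p]}(X,f)},\qquad\text{where } V_u(X,f)=\V\big(\E(f(X)|X_u)\big).
\end{equation}

Now let $\Sigma$ be positive definite, $X^*\sim\mathcal N(0,\Sigma)$ and $\beta\in\R^p\setminus\{0\}$. Let $K^u$ be the $p\times p$ matrix whose block $(u,u)$ is $\Sigma_{u,u}^{-1}$ and whose other entries are zero. We set
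\[
b^u=K^u\Sigma\beta,\qquad e^u=\beta-b^u,\qquad v_u^*=(b^u)^T\Sigma b^u .
\]
The vector $b^u$ vanishes outside $u$, and $(\Sigma e^u)_u=0$. Hence $\E(\beta^TX^*|X_u^*)=(b^u)^TX^*$, and the Shapley effects of the Gaussian linear model are
\begin{equation}\label{eq_star}
\eta^*=\frac{\Sh(v^*)}{\beta^T\Sigma\beta}.
\end{equation}

\section{Empirical mean with an arbitrary distribution}\label{sec_limit}

\subsection{Introduction and notation}

Let $(U^{(l)})_{l\ge1}$ be independent copies of a random vector $U$ of $\R^p$, with mean $\mu$ and covariance matrix $\Sigma$, and let $\bU=U-\mu$. The input vector is $\Xn=\frac1n\sum_{l=1}^nU^{(l)}$. Throughout, $s\ge2$ is a real number.

\begin{assumption}\label{as_1}
(a) $\E\|U\|^s<\infty$ and $\Sigma$ is invertible.

(b) The function $f$ is Borel, differentiable at $\mu$ with gradient $\beta\ne0$, and $|f(x)|\le C(1+\|x\|^{s/2})$ on $\R^p$ for some constant $C$.
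\end{assumption}

A model with growth of order $k\geq 1$ thus requires $2k$ moments. With fewer, $\|\Xn\|^k$ is not square integrable.

For a random vector $X$ with independent copies $X^{(l)}$, let $\A(X)$ be the set of centred square integrable variables $h(X)$ such that, for every $m\ge1$,
\[
h(X^{(1)})+\dots+h(X^{(m)})\quad\text{is a.s. equal to a Borel function of}\quad X^{(1)}+\dots+X^{(m)}.
\]
We call these variables \emph{additive}. They form a closed subspace of $L^2$. We write $\Pi_u$ for the orthogonal projection on $\A(U_u)$, with $\Pi_\emptyset=0$. The space $\A(U_u)$ contains the linear functions of $\bU_u$, but it can be larger.

\subsection{Theoretical results}

\begin{prop}\label{prop_limit}
Under Assumption \ref{as_1},
\[
\eta(\Xn,f)\underset{n\to\infty}{\longrightarrow}\eta^\infty:=\frac{\Sh(v^\infty)}{\beta^T\Sigma\beta},
\qquad\text{where } v_u^\infty=\big\|\Pi_u(\beta^T\bU)\big\|_2^2 .
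\]
\end{prop}

Thus the model can always be linearized, but the linear regression in \eqref{eq_star} must be replaced by a regression on all the additive variables.

\begin{corol}\label{corol_iff}
Under Assumption \ref{as_1}(a), the following statements are equivalent.
\begin{enumerate}
\item[(i)] $\eta(\Xn,f)\to\eta^*$ for every $f$ satisfying Assumption \ref{as_1}(b).
\item[(ii)] $\eta(\Xn,f)\to\eta^*$ for the $p$ models $f(x)=x_i$.
\item[(iii)] For all $i$ and $u$, the variable $\Pi_u\bU_i$ is a linear function of $\bU_u$.
\end{enumerate}
\end{corol}

Section \ref{sec_rate} gives a large class of distributions that satisfy (iii). For discrete distributions, the additive variables are described by arithmetic.

\begin{prop}\label{prop_discrete}
If $X$ takes countably many values in $\R^d$, then $\A(X)$ is the set of the variables $\chi(X)-\E\chi(X)$, where $\chi:\R^d\to\R$ is $\Q$-linear and $\E(\chi(X)^2)<\infty$.
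\end{prop}

\subsection{Examples}\label{sec_examples}

\paragraph{Logarithm of a count.} Let $A$ be uniform on $[1:6]$, $U=(\one_{A\text{ even}},\log A)$ and $f(x)=x_1$. By Proposition \ref{prop_discrete}, $\A(U_2)$ is spanned by the centred exponents of $2$, $3$ and $5$ in $A$. Among the centred functions on $[1:6]$, its orthogonal complement is spanned by $(1,-2,0,1,0,0)$ and $(1,-1,-1,0,0,1)$. The projection of $\bU_1$ on this plane carries a fraction $8/45$ of its variance. Hence
\[
\eta_2^\infty=\frac{37}{90}\approx0.41,\qquad\text{whereas}\qquad\eta_2^*=\frac12\,\mathrm{corr}(U_1,U_2)^2\approx0.05 .
\]

\paragraph{The bootstrap.} Let $U$ be uniform on more than $p$ points, drawn independently from a density. Almost surely, the possible values of each coordinate are linearly independent over $\Q$. Each coordinate of $\Xn$ then determines how many times each point was resampled. Thus all the Shapley effects equal $1/p$, for every $n$ and every model with a non-constant output.

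\paragraph{Cram\'er's condition is not sufficient.} Rudin \cite{Rud60} constructed a variable $A$ whose characteristic function vanishes at infinity and whose values lie in a compact subset of $\R$ that is linearly independent over $\Q$. Let $h(A)\neq0$ be the residual of the affine regression of $A^2$ on $A$. A sum of $m$ copies of $A$ determines its terms up to order, so it determines $\sum_lh(A^{(l)})$, continuously by compactness. Hence $h(A)\in\A(A)$. Let $U=(A,h(A)+\zeta)$, with $\zeta\sim\mathcal N(0,1)$ independent of $A$. We have
\[
|\E e^{it^TU}|\le\min\big(e^{-t_2^2/2},\ |\E e^{it_1A}|+|t_2|\,\E|h(A)|\big),
\]
so $\limsup_{\|t\|\to\infty}|\E e^{it^TU}|<1$. All the moments of $U$ are finite. Yet $\eta_1^\infty>0=\eta_1^*$ for $f(x)=x_2$.

\section{Error of the Gaussian linear approximation}\label{sec_rate}

\subsection{Introduction and notation}

\begin{assumption}\label{as_2}
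The vector $U$ takes its values in $G_1\times\dots\times G_p$, where each $G_i$ is $\Z$ or $\R$. For some $m$, the distribution of $U^{(1)}+\dots+U^{(m)}$ is not singular with respect to the product of the counting measures on the factors $\Z$ and the Lebesgue measures on the factors $\R$.
\end{assumption}

This holds for every distribution with a density, bounded or not, and for every integer-valued vector. It also allows counts and continuous measurements to be combined, densities to be mixed with atoms, and vectors such as $(A,A^2)$ where $A$ has a density.

When $f$ is $\mathcal C^3$ near $\mu$ and $s\ge4$, let $H$ be the Hessian matrix of $f$ at $\mu$ and let $\nu_i=\sum_{j,k}\partial_{ijk}f(\mu)\Sigma_{jk}$. We define
\[
w=\E\big[(\bU^TH\bU)\,\bU\big]+\Sigma\nu,\qquad M^u=\E\big[((e^u)^T\bU)\,\bU\bU^T\big],
\]
and
\[
\gamma_u=w^Tb^u+\frac12\tr\Big[\big(K^u(M^u+\Sigma H\Sigma)\big)^2\Big].
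\]

\subsection{Theoretical results}

\begin{prop}\label{prop_regular}
Under Assumptions \ref{as_1} and \ref{as_2}, each space $\A(U_u)$ contains only the linear functions of $\bU_u$. Hence $\eta(\Xn,f)\to\eta^*$.
\end{prop}

The next proposition gives the leading term of the error. Its assumptions follow from those of \cite[Proposition 5]{BBDM20}, by taking $s=\max(4,2k)$.

\begin{prop}\label{prop_expansion}
Let Assumptions \ref{as_1} and \ref{as_2} hold with $s\ge4$, and let $f$ be $\mathcal C^3$ near $\mu$. Then
\[
\eta(\Xn,f)=\eta^*+\frac{\Sh(\gamma)-\gamma_{[1:p]}\,\eta^*}{n\;\beta^T\Sigma\beta}+o\Big(\frac1n\Big).
\]
\end{prop}

There is no term of order $n^{-1/2}$, even for skewed or integer-valued inputs. The correction only involves the first three moments of $U$ and the first three derivatives of $f$, and, like $\eta^*$, it is computed by matrix operations. For Gaussian $U$, it gives the exact constant in \cite[Proposition 1]{BBDM20} for inputs with distribution $\mathcal N(\mu,\Sigma/n)$.

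With heavier tails, the convergence can be slower.

\begin{prop}\label{prop_heavy}
Let $2\le s<4$.
\begin{enumerate}
\item[(i)] If Assumptions \ref{as_1} and \ref{as_2} hold and $f$ is $\mathcal C^3$ near $\mu$, then
\[
\|\eta(\Xn,f)-\eta^*\|=o\big((n\log n)^{1-s/2}\big).
\]
\item[(ii)] For every positive sequence $\varepsilon_n\to0$, there is a vector $U$ of $\R^2$, with a smooth bounded density and $\E\|U\|^s<\infty$, such that for $f(x)=x_2$,
\[
\limsup_{n\to\infty}\frac{\|\eta(\Xn,f)-\eta^*\|}{\varepsilon_n(n\log n)^{1-s/2}}=+\infty.
\]
\end{enumerate}
\end{prop}

In particular, the exponent $4$ in Proposition \ref{prop_expansion} cannot be lowered.

\begin{rmk}\label{rmk_entropy}
For linear $f$, the chain rule for relative entropy gives $0\le nV_u(\Xn,f)-v_u^*\le2\beta^T\Sigma\beta\,\mathcal D_n$, where $\mathcal D_n$ is the relative entropy of $\Xn$ with respect to $\mathcal N(\mu,\Sigma/n)$. If $\mathcal D_n$ is eventually finite, $p\ge2$ and $s\geq 3$ is an integer, then \cite{BCG13} expands it in powers of $1/n$ with the remainder $o(n^{1-s/2}(\log n)^{(p-s)/2})$. In that setting, this gives upper bounds of the same order as ours, up to a power of $\log n$ that depends on $p$. It does not give the coefficient in Proposition \ref{prop_expansion} or a lower bound. It gives nothing when $U$ has an atom or an integer coordinate, since $\mathcal D_n$ is then infinite.
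\end{rmk}

\subsection{Application to empirical moments}

Let $A$ be exponential with mean $1$, $U=(A,A^2)$ and $f(x)=x_2$. The vector $U$ has no density, but Assumption \ref{as_2} holds with $m=2$. We find $\Sigma_{11}=1$, $\Sigma_{12}=4$, $\Sigma_{22}=20$ and $M^{\{1\}}_{11}=4$. Thus $\gamma_{\{1\}}=8$, the other $\gamma_u$ vanish, and Proposition \ref{prop_expansion} gives
\[
\eta_1(\Xn,f)=\frac25+\frac1{5n}+o\Big(\frac1n\Big).
\]
This can be checked directly. Given $S=\sum_{l\le n}A^{(l)}$, the sample is uniform on a simplex, so $\E(\sum_l(A^{(l)})^2|S)=2S^2/(n+1)$. This leads to the exact value $\frac25+\frac1{5(n+1)}$.

\section{Extension to M-estimators}\label{sec_M}

Let $(W^{(l)})_{l\geq1}$ be independent copies of a variable $W$ with values in a measurable space $\mathcal W$, and let $\psi:\mathcal W\times\R^p\to\R^p$ be measurable, typically the gradient of a loss function. The input vector is now an estimator $\Tn$ of a parameter $\mu\in\R^p$, computed from $W^{(1)},\dots,W^{(n)}$.

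\begin{assumption}\label{as_3}
(a) $\E\psi(W,\mu)=0$ and $\psi(W,\mu)$ has a finite covariance matrix $\Gamma$. On an open ball $\Theta$ centred at $\mu$, the function $\psi$ is $\mathcal C^1$ in $\theta$ and $\E\sup_{\theta\in\Theta}\|\partial_\theta\psi(W,\theta)\|<\infty$. The matrix $J=\E\,\partial_\theta\psi(W,\mu)$ is invertible.

(b) With probability tending to $1$, $\sum_{l\le n}\psi(W^{(l)},\Tn)=0$. For $n$ large enough, the variables $\|\sqrt n(\Tn-\mu)\|^s$ are uniformly integrable.

(c) There are an open set $O\subset\R^m$ and a measurable map $\iota:O\to\mathcal W$ such that the distribution of $W$ dominates a positive multiple of the image of the Lebesgue measure by $\iota$. The function $\bar\psi(z,\theta)=\psi(\iota(z),\theta)$ is $\mathcal C^1$ on $O\times\Theta$, and the columns of the matrices $\partial_z\bar\psi(z,\mu)$, $z\in O$, together span $\R^p$.
\end{assumption}

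Condition (a) is classical. An integrability condition as in (b) is needed, because variances are sensitive to rare events. Condition (c) only concerns a part of the distribution, which may have arbitrarily small mass. It cannot be dropped, as shown by Section \ref{sec_examples} with $\psi(w,\theta)=w-\theta$. It implies that $\Gamma$ is invertible: if $a^T\psi(W,\mu)=0$ a.s., then $a^T\bar\psi(\cdot,\mu)=0$ on $O$, so $a=0$.

\begin{prop}\label{prop_M}
Let Assumptions \ref{as_1}(b) and \ref{as_3} hold, and let $\Sigma=J^{-1}\Gamma J^{-T}$. Then $\sqrt n(\Tn-\mu)$ converges to $\mathcal N(0,\Sigma)$ in total variation, and
\[
\eta(\Tn,f)\underset{n\to\infty}{\longrightarrow}\eta^*.
\]
\end{prop}

\begin{rmk}
If $\psi$ is the gradient of a $c$-strongly convex loss, the empirical minimizer satisfies $\|\Tn-\mu\|\le(cn)^{-1}\|\sum_l\psi(W^{(l)},\mu)\|$. Then (b) follows from (a) and $\E\|\psi(W,\mu)\|^s<\infty$. An example is ridge-penalized logistic regression, with $\psi((x,y),\theta)=c\theta-yx/(1+e^{y\theta^Tx})$ and $y=\pm1$. It satisfies Assumption \ref{as_3}, with $\iota(z)=(z,1)$, if the covariates have $s$ moments and the measure $\PP(x\in\cdot\,,\,y=1)$ has a density bounded away from $0$ on some ball.
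\end{rmk}

\section{Conclusion}\label{sec_conclu}

The Shapley effects of a differentiable function of an empirical mean converge under moment conditions alone, but asymptotic normality does not make their limit Gaussian. The obstruction is that a sum can reveal the sums of some non-linear functions of its terms. This does not happen for inputs with a density or with integer values, and for these we have obtained the leading term of the error and the optimal rate under heavy tails. The approximation is also valid for smooth M-estimators.

Some questions remain. We have no rate for M-estimators, and we have not tracked the dependence of the remainders on $p$. We also have no explicit description of the additive variables of a general singular continuous distribution.

\begin{thebibliography}{BBDM20}

\bibitem[BBD20]{BBD20} B. Broto, F. Bachoc and M. Depecker. Variance reduction for estimation of Shapley effects and adaptation to unknown input distribution. \emph{SIAM/ASA J. Uncertain. Quantif.}, 8(2):693--716, 2020.

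\bibitem[BBDM20]{BBDM20} B. Broto, F. Bachoc, M. Depecker and J.-M. Martinez. Gaussian linear approximation for the estimation of the Shapley effects. arXiv:2006.02087, 2020.

\bibitem[BC16]{BC16} V. Bally and L. Caramellino. Asymptotic development for the CLT in total variation distance. \emph{Bernoulli}, 22, 2016. arXiv:1407.0896.

\bibitem[BCG13]{BCG13} S. G. Bobkov, G. P. Chistyakov and F. G\"otze. Rate of convergence and Edgeworth-type expansion in the entropic central limit theorem. \emph{Ann. Probab.}, 41(4):2479--2512, 2013.

\bibitem[BF21]{BF21} F. Bachoc and M. Fathi. Bounds in $L^1$ Wasserstein distance on the normal approximation of general M-estimators. arXiv:2111.09721, 2021.

\bibitem[Boo85]{Boo85} D. D. Boos. A converse to Scheff\'e's theorem. \emph{Ann. Statist.}, 13(1):423--427, 1985.

\bibitem[DKS01]{DKS01} A. Dembo, A. Kagan and L. A. Shepp. Remarks on the maximum correlation coefficient. \emph{Bernoulli}, 7(2):343--350, 2001.

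\bibitem[DLS98]{DLS98} Yu. A. Davydov, M. A. Lifshits and N. V. Smorodina. \emph{Local Properties of Distributions of Stochastic Functionals}. American Mathematical Society, 1998.

\bibitem[Hol79]{Hol79} L. Holst. Two conditional limit theorems with applications. \emph{Ann. Statist.}, 7(3):551--557, 1979.

\bibitem[Jan01]{Jan01} S. Janson. Moment convergence in conditional limit theorems. \emph{J. Appl. Probab.}, 38(2):421--437, 2001.

\bibitem[Joh20]{Joh20} O. Johnson. Maximal correlation and the rate of Fisher information convergence in the central limit theorem. \emph{IEEE Trans. Inform. Theory}, 66, 2020. arXiv:1905.11913.

\bibitem[OP17]{OP17} A. B. Owen and C. Prieur. On Shapley value for measuring importance of dependent inputs. \emph{SIAM/ASA J. Uncertain. Quantif.}, 5(1):986--1002, 2017.

\bibitem[Owe14]{Owe14} A. B. Owen. Sobol' indices and Shapley value. \emph{SIAM/ASA J. Uncertain. Quantif.}, 2(1):245--251, 2014.

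\bibitem[Pro52]{Pro52} Yu. V. Prokhorov. A local theorem for densities. \emph{Dokl. Akad. Nauk SSSR}, 83:797--800, 1952.

\bibitem[Ros70]{Ros70} H. P. Rosenthal. On the subspaces of $L^p$ ($p>2$) spanned by sequences of independent random variables. \emph{Israel J. Math.}, 8(3):273--303, 1970.

\bibitem[Rud60]{Rud60} W. Rudin. Fourier--Stieltjes transforms of measures on independent sets. \emph{Bull. Amer. Math. Soc.}, 66(3):199--202, 1960.

\bibitem[SNS16]{SNS16} E. Song, B. L. Nelson and J. Staum. Shapley effects for global sensitivity analysis: theory and computation. \emph{SIAM/ASA J. Uncertain. Quantif.}, 4(1):1060--1083, 2016.

\bibitem[Sob93]{Sob93} I. M. Sobol. Sensitivity estimates for nonlinear mathematical models. \emph{Math. Model. Comput. Exp.}, 1(4):407--414, 1993.

\end{thebibliography}

\clearpage
\appendix
\section*{Appendices}

The letters $C$ and $c$ denote finite positive constants that do not depend on $n$ and may change from line to line. We set
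\[
Z_n=\sqrt n(\Xn-\mu),\qquad f_n(z)=\sqrt n\big(f(\mu+z/\sqrt n)-f(\mu)\big),
\]
so that $nV_u(\Xn,f)=V_u(Z_n,f_n)$. For any $X$, the map $g\mapsto V_u(X,g)^{1/2}$ is a seminorm, bounded by $\|g(X)\|_2$.

We use Rosenthal's inequality \cite{Ros70}: for independent copies $A^{(l)}$ of a centred vector $A$ of $\R^p$ and $q\ge2$,
\begin{equation}\label{eq_ros}
\E\Big\|\sum_{l=1}^nA^{(l)}\Big\|^q\le C_{p,q}\Big(n\,\E\|A\|^q+\big(n\,\E\|A\|^2\big)^{q/2}\Big).
\end{equation}
It implies that $(\|Z_n\|^s)_n$ is uniformly integrable. Indeed, $\bU$ is the sum of a bounded centred vector, whose normalized sums are bounded in $L^{2s}$, and of a centred vector with arbitrarily small $L^s$ norm, whose normalized sums are uniformly small in $L^s$.

\section{Proofs for Section \ref{sec_limit}}

\begin{lm}\label{lm_lin}
Under Assumption \ref{as_1}(b), for any random vectors $Z_n$ such that $(\|Z_n\|^s)_n$ is uniformly integrable, we have $\|f_n(Z_n)-\beta^TZ_n\|_2\to0$.
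\end{lm}

\begin{proof}
We have $|f(\mu+x)-f(\mu)|\le C(\|x\|+\|x\|^{s/2})$. Since $s\ge2$, this gives $|f_n(z)|\le C(\|z\|+\|z\|^{s/2})$. So the variables $(f_n(Z_n)-\beta^TZ_n)^2$ are uniformly integrable. They tend to $0$ in probability, because $(Z_n)$ is tight and $f_n(z)\to\beta^Tz$ uniformly on compact sets.
\end{proof}

\begin{lm}\label{lm_proj}
Let $(X^{(l)},Y^{(l)})$ be independent copies of a pair $(X,Y)$, where $Y$ is real, centred and square integrable. Let $S_n=\sum_{l\le n}X^{(l)}$ and let $\Pi$ be the orthogonal projection on $\A(X)$. Then
\[
\frac1n\Big\|\E\Big(\sum_{l=1}^nY^{(l)}\Big|S_n\Big)\Big\|_2^2\longrightarrow\|\Pi Y\|_2^2 .
\]
\end{lm}

\begin{proof}
The sum of the $n$ copies of $\Pi Y$ is a function of $S_n$, with norm $\sqrt n\|\Pi Y\|_2$. So it suffices to treat the case where $Y$ is orthogonal to $\A(X)$.

The variable $F_n=\E(\sum_lY^{(l)}|S_n)$ is a centred symmetric function of $X^{(1)},\dots,X^{(n)}$. Write its Hoeffding decomposition
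\[
F_n=\sum_{\emptyset\ne I\subset[1:n]}g_{n,|I|}\big((X^{(l)})_{l\in I}\big),
\]
where each kernel has mean zero in each of its arguments. The terms are orthogonal, so
\[
\sum_{r=1}^n\binom nr\|g_{n,r}\|_2^2=\|F_n\|_2^2\le n\|Y\|_2^2 .
\]
Hence $(g_{n,1})_n$ is bounded in $L^2$, and $\|g_{n,r}\|_2\to0$ for each $r\ge2$.

Let $g$ be the weak limit of a subsequence of $(g_{n,1})_n$, and fix $m$. The variable $\E(F_n|X^{(1)},\dots,X^{(m)})$ is a function of $S_m$, because $S_n-S_m$ is independent of the first $m$ terms. It is also the sum of the Hoeffding terms with $I\subset[1:m]$. Thus it converges weakly to $\sum_{l\le m}g(X^{(l)})$ along the subsequence. The square integrable functions of $S_m$ form a weakly closed subspace, so this sum is a function of $S_m$. Since $g(X)$ is centred, it belongs to $\A(X)$.

Along the same subsequence,
\[
\frac1n\|F_n\|_2^2=\E(F_nY^{(1)})=\E(g_{n,1}(X)Y)\longrightarrow\E(g(X)Y)=0.
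\]
Every subsequence of $(g_{n,1})_n$ has a weakly convergent subsequence, which proves the lemma.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop_limit}]
Lemma \ref{lm_lin}, and Lemma \ref{lm_proj} with $(X,Y)=(U_u,\beta^T\bU)$, give $V_u(Z_n,f_n)\to v_u^\infty$. As $v^\infty_{[1:p]}=\beta^T\Sigma\beta>0$, the result follows from \eqref{eq_def}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{corol_iff}]
We have $\Pi_u(\beta^T\bU)=(b^u)^T\bU+\Pi_u((e^u)^T\bU)$, and the last term is orthogonal to the linear functions of $\bU_u$. Hence
\[
v_u^\infty-v_u^*=\|\Pi_u((e^u)^T\bU)\|_2^2\ge0,
\]
with equality if and only if $\Pi_u(\beta^T\bU)$ is linear in $\bU_u$. Thus (iii) implies (i), which implies (ii).

Now take $f(x)=x_i$. If $i\in u$, then $e^u=0$. So $\eta_i^*-\eta_i^\infty$ is a combination, with positive coefficients, of the numbers $v_u^\infty-v_u^*$ with $i\notin u$. Under (ii) they all vanish, which gives (iii).
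\end{proof}

\begin{proof}[Proof of Proposition \ref{prop_discrete}]
If $\chi$ is $\Q$-linear, then $\sum_l\chi(X^{(l)})=\chi(\sum_lX^{(l)})$. This is a Borel function of the sum, which takes countably many values.

Conversely, let $h(X)\in\A(X)$ and let $x_0$ be an atom of $X$. After clearing denominators and padding with $x_0$, any rational linear relation between the vectors $x-x_0$, where $x$ is an atom, becomes an equality $x_1+\dots+x_m=y_1+\dots+y_m$ between sums of atoms. Both $m$-tuples have positive probability, so $\sum_lh(x_l)=\sum_lh(y_l)$. Hence the map $x-x_0\mapsto h(x)-h(x_0)$ respects all these relations. It therefore extends to a $\Q$-linear map $\chi$ on $\R^d$, and $h-\chi$ is constant on the atoms.
\end{proof}

\section{Proofs for Section \ref{sec_rate}}

\subsection{A nearly Gaussian component}

We fix $u\ne\emptyset$, and we write $d=|u|$, $X=U_u$ and $S_n=\sum_{l\le n}X^{(l)}$. Up to the order of the coordinates, $X$ takes its values in $G=\Z^a\times\R^b$, with $a+b=d$. Let $\lambda$ be the product of the counting and Lebesgue measures on $G$. Assumption \ref{as_2} passes to $X$, because a marginal of a non-zero absolutely continuous measure is non-zero and absolutely continuous.

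Since $\Sigma$ is invertible, the differences of the atoms of the $\Z^a$-component of $X$ generate a lattice of rank $a$. After an invertible affine change of these $a$ coordinates, we may assume that the atoms of this component include $0$ and generate the group $\Z^a$. This change preserves Assumption \ref{as_2} and the $\sigma$-field of $S_n$. It only affects the constants in Lemma \ref{lm_key} below.

\begin{lm}\label{lm_box}
For every $L>0$, there exist $m\geq1$, $\varepsilon>0$ and $x_0\in G$ such that the distribution of $S_m-x_0$ dominates $\varepsilon\lambda$ on $G\cap[-L,L]^d$.
\end{lm}

\begin{proof}
Write $S_m=(S_m',S_m'')\in\Z^a\times\R^b$. Each $z\in\Z^a\cap[-L,L]^a$ is a difference $z^+-z^-$ of two sums of atoms of $S_1'$. Let $k_1=\sum_zz^-$. Then each $k_1+z$ is a sum of atoms, and these sums can be given a common length $m_1$ since $0$ is an atom. So there are $R,\varepsilon_1>0$ such that, for all these $z$,
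\[
\PP\big(S'_{m_1}=k_1+z,\ S''_{m_1}\in[-R,R]^b\big)\ge\varepsilon_1 .
\]
This proves the lemma if $b=0$.

Otherwise, the distribution of some $S_m$ dominates $\delta_k\otimes g(y)dy$, where $g\ge0$ is bounded and has a finite positive integral. The function $g*g$ is continuous and non-zero, so it is bounded away from $0$ on a ball. Its convolution powers are then bounded away from $0$ on arbitrarily large cubes. Hence the distribution of some $S_{m_2}$ dominates a positive multiple of $\lambda$ on a set $\{k_2\}\times(y_2+[-L-R,L+R]^b)$. By convolution, the lemma holds with $m=m_1+m_2$ and $x_0=(k_1+k_2,y_2)$.
\end{proof}

Let $\phi_\sigma$ denote the density of $\mathcal N(0,\sigma^2I_d)$.

\begin{lm}\label{lm_kernel}
For every integer $k\ge1$, there exist $\sigma_0>0$ and a bounded probability density $\kappa$ on $(G,\lambda)$, with bounded support, such that
\[
\sup_{x\in G}\big|\kappa^{*N}(x)-\phi_{\sigma_0\sqrt N}(x)\big|=O(N^{-k}).
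\]
\end{lm}

\begin{proof}
Let $g\in\R^{2k}$ be the vector of the first $2k$ moments of $\mathcal N(0,1)$. It is interior to the convex hull of the curve $t\mapsto(t,\dots,t^{2k})$. Otherwise, a separating hyperplane would give a non-constant, non-negative polynomial with Gaussian mean zero. So $g$ is interior to the convex hull of finitely many points of the curve. This property is stable under small perturbations, so we may take their parameters to be rational, with a common denominator $\sigma_0$. We add the parameters $0$ and $1/\sigma_0$, and we write $g$ as a convex combination with positive weights.

After multiplication by $\sigma_0$, we get a finitely supported distribution on $\Z$ that charges $0$ and $1$ and has the same first $2k$ moments as $\mathcal N(0,\sigma_0^2)$. We can also replace the point masses by uniform distributions on short intervals and adjust the weights, since $g$ remains interior. This gives a bounded, compactly supported density on $\R$ with the same moments.

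In both cases, the characteristic function $\varphi$ satisfies $|\varphi(t)-e^{-\sigma_0^2t^2/2}|\le C|t|^{2k+1}$ and $|\varphi(t)|\le e^{-ct^2}$ near $0$. On the rest of $[-\pi,\pi]$, respectively of $\R$, it is square integrable and $\sup|\varphi|<1$. By Fourier inversion, the uniform distance between the $N$-th convolution power and the Gaussian density is at most
\[
CN\int_\R|t|^{2k+1}e^{-c(N-1)t^2}dt+Ce^{-cN}=O(N^{-k}).
\]
We take for $\kappa$ the product of these one-dimensional densities.
\end{proof}

\subsection{The main inequality}

Let $D=S_2-\E S_2$ and $\xi=\|\bU^{(1)}\|+\|\bU^{(2)}\|$, so that $\|D\|\le C\xi$.

\begin{lm}\label{lm_key}
Under Assumptions \ref{as_1}(a) and \ref{as_2}, there exist $c_0,C_0,n_0>0$ with the following property. Let $n\ge n_0$ and $\sqrt n\le T\le\sqrt{c_0n\log n}$. Let $Y$ be a square integrable function of $(U^{(1)},U^{(2)})$ such that $\E Y=0$ and $\E(YD)=0$. Then
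\[
\|\E(Y|S_n)\|_2\le\frac{C_0}{\sqrt n}\|Y\one_{\xi>T}\|_2+e^{C_0T^2/n}\Lambda,
\]
where
\[
\Lambda=\frac{\E(|Y|\xi\one_{\xi>T})}{\sqrt n}+\frac{\|\E(YDD^T\one_{\xi\le T})\|}{n}+\frac{\E(|Y|\xi^3\one_{\xi\le T})}{n^{3/2}}+\frac{\|Y\|_2}{n^2}.
\]
\end{lm}

\begin{proof}
Write $Y=Y_0+Y_1$, with $Y_0=Y\one_{\xi\le T}$. No constant below depends on $Y$ or $T$.

\emph{Step 1: the large values.} The copies of $Y_1$ built on $\lfloor n/2\rfloor$ disjoint pairs of observations are independent, and they all have the same conditional expectation given $S_n$. Averaging them gives
\[
\|\E(Y_1|S_n)\|_2\le|\E Y_1|+\lfloor n/2\rfloor^{-1/2}\|Y_1\|_2 .
\]
As $T\geq\sqrt n$, the conditions on $Y$ imply
\begin{equation}\label{eq_lowmom}
|\E Y_0|=|\E Y_1|\le\Lambda,\qquad\|\E(Y_0D)\|=\|\E(Y_1D)\|\le C\sqrt n\,\Lambda .
\end{equation}
It remains to bound $\|\E(Y_0|S_n)\|_2$.

\emph{Step 2: splitting.} Take $\kappa$ from Lemma \ref{lm_kernel} with $k=d+10$. By Lemma \ref{lm_box}, the distribution of some $S_m-x_0$ is a mixture in which the density $\kappa$ has a weight $\varepsilon>0$. Group the observations $3,\dots,n$ into blocks of length $m$, leaving fewer than $m$ aside, and generate the block sums from this mixture. Let $N=\lfloor\varepsilon n/(2m)\rfloor$, and let $\Omega_n$ be the event that at least $N$ blocks use $\kappa$. By Hoeffding's inequality, $\PP(\Omega_n^c)\le Ce^{-cn}$.

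Collecting the first $N$ such blocks, we can realize $S_n-S_2$ as $\one_{\Omega_n}\zeta+\zeta'$. Here $\zeta$ has the density $q=\kappa^{*N}$, and $\zeta$, $(\one_{\Omega_n},\zeta')$ and $(U^{(1)},U^{(2)})$ are independent. Conditioning on $(S_2+\one_{\Omega_n}\zeta,\one_{\Omega_n},\zeta')$ instead of $S_n$ can only increase the norm, so
\begin{equation}\label{eq_split}
\|\E(Y_0|S_n)\|_2^2\le\|\E(Y_0|D+\zeta)\|_2^2+Ce^{-cn}\|Y\|_2^2 .
\end{equation}
The vector $D+\zeta$ lies in the coset $G'=G-\E S_2$, to which we translate $\lambda$. We have
\begin{equation}\label{eq_int}
\|\E(Y_0|D+\zeta)\|_2^2=\int_{G'}\frac{\big(\E[Y_0\,q(y-D)]\big)^2}{\E[q(y-D)]}\,d\lambda(y),
\end{equation}
with $0/0=0$. Let $\sigma=\sigma_0\sqrt N$, which is of order $\sqrt n$, and $\phi=\phi_\sigma$. Then $|q-\phi|\le Cn^{-d-10}$ on $G$. We choose $c_0$ so small that $\|D\|\le\sigma\sqrt{\log n}$ on $\{\xi\le T\}$, and we set
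\[
B=\{y\in G':\|y\|\le4\sigma\sqrt{\log n}\}.
\]
For fixed $c>0$, the integral of $\sigma^{-d}e^{-c\|y\|^2/\sigma^2}$ over $G$ or $G'$ is bounded uniformly in $\sigma\ge1$.

\emph{Step 3: the integral outside $B$.} By the conditional Jensen inequality, this part of \eqref{eq_int} is at most
\[
\E(Y_0^2\one_{D+\zeta\notin B})\le\|Y\|_2^2\;\PP\big(\|\zeta\|>3\sigma\sqrt{\log n}\big).
\]
If $\|x\|>3\sigma\sqrt{\log n}$, then $\phi(x)\le n^{-4}\sigma^{-d}e^{-\|x\|^2/(18\sigma^2)}$. Moreover, the support of $q$ has measure $O(n^d)$. So the last probability is $O(n^{-4})$, and this part is at most $C\Lambda^2$.

\emph{Step 4: the integral on $B$.} Write $z=y/\sigma$, so that
\begin{equation}\label{eq_shift}
\phi(y-\sigma x)=\phi(y)\exp(z^Tx-\|x\|^2/2).
\end{equation}
For large $n$, we have $\PP(\|D\|\le\sigma)\ge1/2$, hence $\E\phi(y-D)\ge c\,\phi(y)e^{-\|z\|}$. Also, $\phi(y)e^{-\|z\|}\ge n^{-d-9}$ on $B$ for large $n$. Therefore, on $B$,
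\begin{equation}\label{eq_den}
\E[q(y-D)]\ge c\,\phi(y)e^{-\|z\|}\ge c\,n^{-d-9}.
\end{equation}

Take $\tau=CT/\sqrt n\ge1$ such that $\|D\|\le\tau\sigma$ on $\{\xi\le T\}$. On the ball $\|x\|\le\tau$, the derivatives in $x$ of order at most $3$ of the exponential in \eqref{eq_shift} are bounded by
\[
C(1+\|z\|+\|x\|)^3e^{-\|x\|^2/2}e^{\tau\|z\|}\le Ce^{2\tau\|z\|}.
\]
We expand this exponential to the second order at $0$, take $x=D/\sigma$, multiply by $Y_0$ and take expectations. With \eqref{eq_lowmom}, this gives
\[
\big|\E[Y_0\,q(y-D)]\big|\le C\phi(y)e^{2\tau\|z\|}\Lambda+Cn^{-d-10}\|Y\|_2 .
\]
By \eqref{eq_den} and $\lambda(B)\le Cn^d$, the integral on $B$ is at most
\[
C\Lambda^2\int_{G'}\phi(y)e^{5\tau\|z\|}d\lambda(y)+Cn^{-11}\|Y\|_2^2\le Ce^{25\tau^2}\Lambda^2,
\]
where we used $5\tau\|z\|\le25\tau^2+\|z\|^2/4$. Together with Steps 1 and 3 and with \eqref{eq_split}, this proves the lemma, the constants being absorbed in the exponential since $T^2/n\geq1$.
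\end{proof}

From now on, we return to the original coordinates. Thus $D=\bU_u^{(1)}+\bU_u^{(2)}$, and conditioning on $S_n$ is conditioning on $(Z_n)_u$.

\subsection{Proof of Proposition \ref{prop_regular}}

Let $h(U_u)\in\A(U_u)$ be orthogonal to $\bU_u$, and let $Y=h(U_u^{(1)})$. By exchangeability and additivity, $\E(Y|S_n)=\frac1n\sum_lh(U_u^{(l)})$. Hence $\|Y\|_2=\sqrt n\|\E(Y|S_n)\|_2$. Lemma \ref{lm_key} with $T=\sqrt n$ gives
\[
\|Y\|_2\le C\|Y\one_{\xi>\sqrt n}\|_2+C\,\E\big[|Y|\,\xi\min(1,\xi/\sqrt n)\big]+Cn^{-3/2}\|Y\|_2 .
\]
The right-hand side tends to $0$ by dominated convergence, so $Y=0$. Corollary \ref{corol_iff} completes the proof. \qed

\subsection{Proof of Proposition \ref{prop_expansion}}

Let $r(x)=f(\mu+x)-f(\mu)-\beta^Tx$, $R_n=n\,r(Z_n/\sqrt n)$ and $Q(x)=\frac12x^THx$. For $u\ne\emptyset$,
\[
\E(f_n(Z_n)|S_n)=(b^u)^TZ_n+\frac{F_n}{\sqrt n},\qquad\text{where } F_n=\E\big(\sqrt n(e^u)^TZ_n+R_n\,\big|\,S_n\big).
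\]
Since $(b^u)^T\Sigma e^u=0$, we get, for any $s\geq2$,
\begin{equation}\label{eq_dec}
V_u(Z_n,f_n)=v_u^*+\frac2{\sqrt n}(b^u)^T\E(Z_nR_n)+\frac1n\V(F_n).
\end{equation}

\emph{The cross term.} As $s\ge4$, we have $|r(x)|\le C(\|x\|^2+\|x\|^{s/2})$ and $|r(x)-Q(x)|\le C(\|x\|^3+\|x\|^{s-1})$. Hence both $R_n^2$ and $\sqrt n\|Z_n\||R_n-Q(Z_n)|$ are at most $C(1+\|Z_n\|^s)$, and they are uniformly integrable. By Taylor's formula and the central limit theorem,
\begin{equation}\label{eq_RQ}
\|R_n-Q(Z_n)\|_2\to0
\end{equation}
and
\[
\sqrt n\,\E\big[Z_n(R_n-Q(Z_n))\big]\longrightarrow\frac16\sum_{i,j,k}\partial_{ijk}f(\mu)\,\E(X_i^*X_j^*X_k^*X^*)=\frac12\Sigma\nu .
\]
Moreover, $\sqrt n\,\E(Z_nQ(Z_n))=\E(\bU Q(\bU))$. Thus $2\sqrt n\,\E(Z_nR_n)\to w$.

\emph{The variance term.} Define the symmetric matrix $P=K^u(M^u+\Sigma H\Sigma)K^u$ and the variable
\[
Y=(e^u)^T\bU^{(1)}+\frac12(\bU^{(1)})^T(H-P)\bU^{(2)} .
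\]
The matrix $P$ is chosen to make $Y$ orthogonal to all the polynomials of degree at most $2$ in $D$. Indeed, $\E Y=0$, $\E(YD)=(\Sigma e^u)_u=0$, and
\[
\E(YDD^T)=\big(M^u+\Sigma(H-P)\Sigma\big)_{u,u}=0 .
\]
We have $|Y|\le C\|\bU^{(1)}\|(1+\|\bU^{(2)}\|)$. By independence, four moments therefore suffice for $Y^2\xi^2$ and $|Y|\xi^2$ to be integrable. Lemma \ref{lm_key} with $T=\sqrt n$ gives
\begin{equation}\label{eq_small}
n\|\E(Y|S_n)\|_2\le C\|Y\xi\one_{\xi>\sqrt n}\|_2+C\,\E\big[|Y|\,\xi^2\min(1,\xi/\sqrt n)\big]+\frac Cn\longrightarrow0 .
\end{equation}
On the other hand, by exchangeability,
\[
n\,\E(Y|S_n)=\E\Big(\sqrt n(e^u)^TZ_n+\frac1{2(n-1)}\sum_{l\ne l'}(\bU^{(l)})^T(H-P)\bU^{(l')}\,\Big|\,S_n\Big).
\]
We add and subtract the diagonal terms. By the law of large numbers in $L^2$, the normalized double sum differs from $\frac12Z_n^T(H-P)Z_n-\frac12\tr((H-P)\Sigma)$ by a variable that tends to $0$ in $L^2$. Since $Z_n^TPZ_n$ is a function of $S_n$, \eqref{eq_RQ} and \eqref{eq_small} show that
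\[
\Big\|F_n-\frac12Z_n^TPZ_n-\frac12\tr((H-P)\Sigma)\Big\|_2\to0 .
\]
By the uniform integrability of $\|Z_n\|^4$ and the identity $K^u\Sigma K^u=K^u$,
\[
\V(F_n)\longrightarrow\frac14\V\big((X^*)^TPX^*\big)=\frac12\tr\big[(P\Sigma)^2\big]=\frac12\tr\Big[\big(K^u(M^u+\Sigma H\Sigma)\big)^2\Big].
\]

Thus \eqref{eq_dec} reads $V_u(Z_n,f_n)=v_u^*+\gamma_u/n+o(1/n)$, which also holds for $u=\emptyset$. Expanding the quotient in \eqref{eq_def} proves the proposition. \qed

\subsection{Proof of Proposition \ref{prop_heavy}(i)}

The case $s=2$ is Proposition \ref{prop_regular}. Let $2<s<4$ and $\rho_n=(n\log n)^{1-s/2}$. By \eqref{eq_dec}, it suffices to show that
\[
\frac1n\E(R_n^2),\qquad\frac1{\sqrt n}\|\E(Z_nR_n)\|\qquad\text{and}\qquad n\|\E(Y|S_n)\|_2^2
\]
are $o(\rho_n)$, where now $Y=(e^u)^T\bU^{(1)}$.

Let $x_n=\Xn-\mu$. Write $x_n=x_n'+x_n''$, where $x'_n$ and $x''_n$ are the centred empirical means of $\bU\one_{\|\bU\|\le n}$ and $\bU\one_{\|\bU\|>n}$. For $q\ge s$, we have $\E(\|\bU\|^q\one_{\|\bU\|\le n})\le Cn^{q-s}$ and $\E(\|\bU\|^2\one_{\|\bU\|>n})\le Cn^{2-s}$. So \eqref{eq_ros} gives
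\begin{equation}\label{eq_min}
n\,\E\min(\|x_n\|^q,\|x_n\|^s)\le Cn\big(\E\|x_n'\|^q+\E\|x_n''\|^s\big)\le C(n^{1-q/2}+n^{2-s}).
\end{equation}
This is $o(\rho_n)$ whenever $q>s$.

We have $|r(x)|\le C\min(\|x\|^2,\|x\|^{s/2})$. The first quantity equals $n\E(r(x_n)^2)$, so it is $o(\rho_n)$ by \eqref{eq_min} with $q=4$.

The second quantity equals $n\|\E(x_nr(x_n))\|$. If $s<3$, we use $\|x\||r(x)|\le C\min(\|x\|^3,\|x\|^s)$ and \eqref{eq_min} with $q=3$. If $s\ge3$, then $n\E(x_nQ(x_n))=\E(\bU Q(\bU))/n=o(\rho_n)$, and we use $\|x\||r(x)-Q(x)|\le C\min(\|x\|^4,\|x\|^s)$ and \eqref{eq_min} with $q=4$.

For the third quantity, we apply Lemma \ref{lm_key} with $T=\sqrt{c_1n\log n}$, where $0<c_1\le c_0$. Since $|Y|\le C\xi$ and $\E\xi^s<\infty$, we have $\|Y\one_{\xi>T}\|_2^2=o(T^{2-s})=o(\rho_n)$. With $s'=\min(s,3)$,
\[
\Lambda\le C\big(n^{-1/2}T^{2-s'}+n^{-1}T^{3-s'}+n^{-3/2}T^{4-s'}+n^{-2}\big)\le Cn^{(1-s')/2}\log n .
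\]
Hence $n\,e^{2C_0T^2/n}\Lambda^2\le Cn^{2-s'+2C_0c_1}(\log n)^2$. As $2-s'<1-s/2$, this is $o(\rho_n)$ if $c_1$ is small enough. \qed

\subsection{Proof of Proposition \ref{prop_heavy}(ii)}

For increasing integers $n_j\ge3$, $j\ge1$, let $a_j=6\sqrt{n_j\log n_j}$ and $\pi_j=2^{-j-1}a_j^{-s}$, and set $a_0=0$. Since $s<4$, we can choose the $n_j$ inductively so that
\[
\varepsilon_{n_j}\le4^{-j},\qquad a_{j-1}^2\log n_j\le n_j,\qquad n_j\pi_ja_j^2\ge1 .
\]
Let $A$ be symmetric, with $\PP(|A|=a_j)=\pi_j$ for $j\geq1$ and $A=0$ otherwise. Then $\PP(A\ne0)\le\E A^2\le\E|A|^s=1/2$. Let
\[
U=(A,\,|A|-\E|A|)+\zeta,
\]
where $\zeta\sim\mathcal N(0,I_2)$ is independent of $A$. This vector is centred, has a smooth bounded density, and has uncorrelated coordinates. Writing $(S,\tilde S)=\sum_{l\le n}U^{(l)}$, we get
\[
\eta_1^*=0,\qquad\eta_1(\Xn,f)=\frac{\|\E(\tilde S|S)\|_2^2}{2n\Sigma_{22}}.
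\]
Fix $j$ and write $n,a,\pi$ for $n_j,a_j,\pi_j$. We test $\tilde S$ against $g(S)$, where $g(x)=\max(|x|-a/3,0)$.

The function $\bar g(x)=\E g(x+S-A^{(1)})$ is even and convex, so it is non-decreasing in $|x|$. We have $\bar g(a)\ge2a/3$ by Jensen's inequality, and $\bar g(0)\le\sqrt{2n}\le a/3$. With an independent copy $A'$ of $A$,
\[
\E(\tilde Sg(S))=n\cov(|A|,\bar g(A))=\frac n2\,\E\big[(|A|-|A'|)(\bar g(A)-\bar g(A'))\big]\ge\frac{n\pi a^2}6 .
\]
Here the integrand is non-negative, and we kept only the event $\{|A|,|A'|\}=\{0,a\}$.

Next, write $S=S'+S''$, with $S''=\sum_lA^{(l)}\one_{|A^{(l)}|\ge a}$. Then $\E(S'')^2=n\sum_{i\ge j}\pi_ia_i^2\le2n\pi a^2$. Let $t=\sqrt{(\log n)/n}$, so that $ta_{j-1}\le1$ and $ta/3=2\log n$. Since $\cosh x\le1+x^2$ on $[-1,1]$, we have $\E e^{\pm tS'}\le e^{nt^2}=n$. The bound $g(x)^2\le2t^{-2}e^{t(|x|-a/3)}$ then gives $\E(g(S')^2)\le4/\log n\le4$. As $g(S)\le g(S')+|S''|$,
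\[
\E(g(S)^2)\le8+4n\pi a^2\le12\,n\pi a^2 .
\]
By the Cauchy--Schwarz inequality, $\|\E(\tilde S|S)\|_2^2\ge n\pi a^2/432$. Thus, for $n=n_j$ and with $c$ independent of $j$,
\[
\eta_1(\Xn,f)\ge c\,2^{-j}(n\log n)^{1-s/2}\ge c\,2^j\varepsilon_n(n\log n)^{1-s/2}.
\]
Letting $j\to\infty$ ends the proof. \qed

\section{Proofs for Section \ref{sec_M}}

We prove Proposition \ref{prop_M} in four steps. Here $Z_n=\sqrt n(\Tn-\mu)$, $d_{TV}$ is the total variation distance, and $B_\delta$ is the closed ball of $\R^p$ with centre $0$ and radius $\delta$.

\medskip
\emph{Step 1: a perturbation of the sample.} By Assumption \ref{as_3}(c), there are $z_1,\dots,z_p\in O$ and $d_1,\dots,d_p\in\R^m$ such that the vectors $\partial_z\bar\psi(z_j,\mu)d_j$ form a basis of $\R^p$. Choose probability densities $\kappa_j$ such that $\sqrt{\kappa_j}$ is smooth with compact support in $O$. If $\kappa_j$ is concentrated enough near $z_j$, the matrix $A$ with columns $\int\partial_z\bar\psi(z,\mu)d_j\,\kappa_j(z)dz$ is invertible.

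For some $\varepsilon>0$, the distribution of $W$ dominates the image of $\varepsilon\sum_j\kappa_j(z)dz$ by $\iota$. So we can generate the observations with independent labels $I_l\in[0:p]$, where each $j\ge1$ has probability $\varepsilon$ and, given $I_l=j\ge1$, we have $W^{(l)}=\iota(\zeta_l)$ with $\zeta_l\sim\kappa_j$. For $h\in B_1$ and large $n$, set
\[
W_h^{(l)}=\iota\big(\zeta_l+h_jd_j/\sqrt n\big)\ \text{ if }I_l=j\ge1,\qquad W_h^{(l)}=W^{(l)}\ \text{ if }I_l=0 .
\]
As the $\sqrt{\kappa_j}$ are smooth, the squared Hellinger distance between the distributions of $W_h^{(l)}$ and $W^{(l)}$ is at most $C\|h\|^2/n$. It is subadditive over independent coordinates, so
\begin{equation}\label{eq_tv}
d_{TV}\big((W_h^{(l)})_{l\le n},(W^{(l)})_{l\le n}\big)\le C\|h\| .
\end{equation}
Let $Z_n(h)$ be the statistic $Z_n$ computed from the perturbed sample.

\medskip
\emph{Step 2: the effect on the estimator.} Fix $R>0$ and $\delta\in(0,1]$, and define on $B_R\times B_1$
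\[
\Psi_n(t,h)=\frac1{\sqrt n}\sum_{l=1}^n\psi\big(W_h^{(l)},\mu+t/\sqrt n\big).
\]
For large $n$, this function is $\mathcal C^1$. Almost surely, $\partial_t\Psi_n\to J$ and $\partial_h\Psi_n\to\varepsilon A$ uniformly. At $(0,0)$, this is the law of large numbers. For the terms with $I_l\ge1$, uniformity follows from the uniform continuity of the derivatives of $\bar\psi$ on compact sets. For the other terms, it follows from the law of large numbers applied to $\sup_{\|\theta-\mu\|\le r}\|\partial_\theta\psi(W,\theta)-\partial_\theta\psi(W,\mu)\|$, whose mean tends to $0$ with $r$.

Let $\Delta_n=-J^{-1}\Psi_n(0,0)$ and $L=-\varepsilon J^{-1}A$. The map
\[
(t,h)\longmapsto J^{-1}\Psi_n(t,h)-(t-\Delta_n-Lh)
\]
vanishes at $(0,0)$, and its Lipschitz constant on $B_R\times B_1$ tends to $0$ almost surely.

Call $h\in B_\delta$ \emph{good} if $\|Z_n(h)\|\le R$ and $\Psi_n(Z_n(h),h)=0$, and let $\Phi_n(h)=L^{-1}(Z_n(h)-\Delta_n)$. Evaluating the previous map at the points $(Z_n(h),h)$, we find random numbers $\omega_n\to0$ a.s. such that, for all good $h$ and $h'$,
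\[
\|\Phi_n(h)-h\|\le\omega_n,\qquad(1-\omega_n)\|h-h'\|\le(1+\omega_n)\|\Phi_n(h)-\Phi_n(h')\| .
\]
When $\omega_n<1$, the restriction of $\Phi_n$ to the good points thus has a Lipschitz inverse. A $k$-Lipschitz map between subsets of $\R^p$ multiplies the outer Lebesgue measure by at most $k^p$. So, for every Borel set $F$,
\begin{equation}\label{eq_leb}
\Leb\{h\text{ good}:\Phi_n(h)\in F\}\le\Big(\frac{1+\omega_n}{1-\omega_n}\Big)^p\Leb(F\cap B_{\delta+\omega_n})\le\Leb(F\cap B_\delta)+o(1),
\end{equation}
where the term $o(1)$ does not depend on $F$ and tends to $0$ almost surely.

\medskip
\emph{Step 3: convergence in total variation.} Let $\mathbf h$ be uniform on $B_\delta$ and independent of everything else. Goodness is a property of the perturbed sample. We apply \eqref{eq_tv}, and then \eqref{eq_leb} conditionally on the variables other than $\mathbf h$. By dominated convergence, uniformly over the Borel sets $F$,
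\begin{align*}
\PP(Z_n\in F,\ 0\text{ is good})&\le\PP(Z_n(\mathbf h)\in F,\ \mathbf h\text{ is good})+C\delta\\
&\le\PP(\Delta_n+L\mathbf h\in F)+C\delta+o(1).
\end{align*}
By the central limit theorem, $\Delta_n$ converges in distribution to $X^*\sim\mathcal N(0,\Sigma)$, which we take independent of $\mathbf h$. Since $L\mathbf h$ has a density, Skorokhod's representation and the continuity of translations in $L^1$ give $d_{TV}(\Delta_n+L\mathbf h,X^*+L\mathbf h)\to0$. Also, $d_{TV}(X^*+L\mathbf h,X^*)\le C\delta$. With Assumption \ref{as_3}(b), we obtain
\[
\limsup_{n\to\infty}d_{TV}(Z_n,X^*)\le C\delta+\limsup_{n\to\infty}\PP(\|Z_n\|>R),
\]
where $C$ does not depend on $\delta$ or $R$. Letting $\delta\to0$ and $R\to\infty$ shows that $d_{TV}(Z_n,X^*)\to0$.

\medskip
\emph{Step 4: convergence of the Shapley effects.} Let $g(z)=\beta^Tz$ and $g_R=\max(-R,\min(g,R))$. For any random vector $Z$,
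\[
V_u(Z,g_R)=\V(g_R(Z))-\inf_{k}\E\big[(g_R(Z)-k(Z_u))^2\big],
\]
where the infimum is over the Borel functions $k$ with $|k|\le R$. All the integrands are uniformly bounded, so $V_u(Z_n,g_R)\to V_u(X^*,g_R)$ by Step 3. By uniform integrability, $\limsup_n\|(g-g_R)(Z_n)\|_2\to0$ as $R\to\infty$. Hence $V_u(Z_n,g)\to V_u(X^*,g)=v_u^*$. Finally, Lemma \ref{lm_lin} gives $nV_u(\Tn,f)=V_u(Z_n,f_n)\to v_u^*$, and \eqref{eq_def} completes the proof. \qed

\end{document}
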